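# A Sharp Threshold for the Performance of Memoryless Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning, networked agents use streaming observations to decide between hypotheses, and typically carry only their beliefs from one round to the next. For Gaussian shift-in-mean problems and for bounded log likelihood ratios, geometric pooling is known to stay within a constant factor of the centralized error probability. We determine when a constant factor is possible at all. We consider binary problems on strongly connected graphs, with observations independent over time and across the agents, and log likelihood ratios that have well-defined (possibly infinite) exponential tail rates. We allow every memoryless strategy that is monotone in the previous beliefs, including nonlinear and time-varying ones. The answer depends on one number $\Gamma$, a *fractional domination number* of the graph weighted by the tail rates. If $\Gamma<1$, an explicit time-invariant strategy keeps every agent within a constant factor of the centralized error. If $\Gamma>1$, no strategy in the class does: the worst agent's error ratio exceeds a fixed power of time infinitely often, and polynomial growth is attainable. In this regime, every time-invariant strategy that is consistent and meets a stability condition, as geometric pooling does, also *loses the centralized error exponent*. The boundary case $\Gamma=1$ is left open.

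## I. Introduction and Related Work

Social learning (SL) studies how agents connected by a graph identify the hypothesis that generates their data [1]–[6]. At each round, every agent receives an observation, consults its neighbors, and revises a probability vector called its *belief*. It then decides for the hypothesis with the largest belief.

The standard strategies pool beliefs by arithmetic averaging [2], [3] or by geometric averaging [4]–[6], the latter being known as *traditional SL*. They share two features. They are *memoryless*: the past enters an update only through the latest beliefs. They are also *monotone*: a neighbor's greater confidence in a hypothesis never counts against that hypothesis. These features correspond to two of the axioms used in [6], imperfect recall and monotonicity.

A central question is how much such agents lose relative to a Bayesian classifier that sees all the data. Large-deviation analyses show that traditional SL with doubly stochastic weights, and its reweighted variant NB$^2$, attain the centralized error exponent [1], [4], [7], [8]. Huang and Wang [8] bounded the *ratio* of the two error probabilities by a constant for bounded log likelihood ratios. Scala, Carpentiero, Matta, and Sayed [9] computed the limiting ratio for the Gaussian shift-in-mean problem. The same authors then found the smallest ratio attainable by unrestricted decentralized strategies, assuming that the log likelihood ratios have moment generating functions that are finite everywhere [10].

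These results suggest that decentralization costs a constant factor. However, their tail conditions exclude classical problems, such as testing the variance of a Gaussian signal or the mean of an exponential variable. They also leave open what the best memoryless strategy can do.

In this work we answer the following question for binary problems with independent observations and regular tails (Assumption 3): *given a graph and a statistical model, does any monotone memoryless strategy keep all agents within a constant factor of the centralized error?* Apart from a boundary case, the answer is decided by the value $\Gamma$ of a linear program.

- If $\Gamma<1$, the answer is yes, and we construct such a strategy (Theorem 1).
- If $\Gamma>1$, the answer is no, even for nonlinear, time-varying strategies designed for the specific model. The worst agent's ratio is at least polynomial along a subsequence, and a polynomial ratio is achievable (Theorem 2).
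- If $\Gamma>1$ and the strategy is time-invariant and stable (Definition 2), that ratio grows exponentially (Theorem 3). This covers traditional SL and NB$^2$ with any primitive combination matrix.

It follows that a graph supports a bounded ratio within this class for *every* model if and only if some agent hears all the others directly, that is, if and only if it contains a fusion center (Corollary 1).

Other limits on networked learning have different causes. Bajović *et al.* [11] found a threshold on the connectivity of *random* graphs for the optimality of one linear algorithm. The bounds of [12], [13] concern agents who exchange only their *decisions*. Here the graph is fixed and the messages are real numbers.

Several ideas used below are known. A few heavily weighted terms with exponential tails can change the large deviations of a linear statistic [14], [15]; our converse must handle statistics with no linear structure. The contraction argument for Theorem 1 follows the principle of Crandall and Tartar [16]. The renewal inequality used for Theorem 3 is of a type familiar from pinning models [17].

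## II. Background and Notation

A network of $K\ge2$ agents must decide between $\theta_0$ and $\theta_1$, which have prior probabilities $\pi_0,\pi_1>0$. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under $\theta_i$. Agent $k$ observes $x_{k,t}$ at time $t=1,2,\ldots$, and $x_t$ collects the $K$ observations of round $t$. Inequalities between vectors are entrywise.

**Assumption 1 (Likelihoods).** Given the hypothesis $\theta$, the observations are independent over time and across the agents, and $x_{k,t}$ has likelihood $\ell_k(\cdot|\theta)$. The Kullback–Leibler divergences between $\ell_k(\cdot|\theta_0)$ and $\ell_k(\cdot|\theta_1)$ are finite in both directions, and nonzero for at least one $k$. □

The log likelihood ratios and the total evidence are

$$
\lambda_{k,t}\triangleq\log\frac{\ell_k(x_{k,t}|\theta_1)}{\ell_k(x_{k,t}|\theta_0)},\qquad S_t\triangleq\sum_{\tau=1}^t\sum_{k=1}^K\lambda_{k,\tau}. \tag{1}
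$$

We set $\|\lambda_t\|=\sum_k|\lambda_{k,t}|$ and omit the time index when it is irrelevant. Let $\Lambda_k(u)=\log\mathbb E_0e^{u\lambda_k}$. The sum $\sum_k\Lambda_k$ is continuous and strictly convex on $[0,1]$ and vanishes at both endpoints. We denote its minimizer by $s\in(0,1)$, and the Chernoff information by

$$
C\triangleq-\sum_{k=1}^K\Lambda_k(s)>0. \tag{2}
$$

### A. Network Graphs

The neighborhood $\mathcal N_k$ is the set of agents that $k$ hears, including $k$ itself. The *audience* of agent $j$ is $\mathcal O_j\triangleq\{k:j\in\mathcal N_k\}$.

**Assumption 2 (Connectivity).** The directed graph with edges $j\to k$, for $j\in\mathcal N_k$, is strongly connected. □

### B. Learning Algorithms

We describe the belief $\mu_{k,t}$ through the log belief ratio $\beta_{k,t}=\log(\mu_{k,t}(\theta_1)/\mu_{k,t}(\theta_0))$, and write $\beta_t=[\beta_{k,t}]_k$. The initial vector $\beta_0\in\mathbb R^K$ is deterministic.

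**Definition 1 (Monotone memoryless strategy).** A strategy is monotone and memoryless if

$$
\beta_{k,t}=F_{k,t}\big(\{\beta_{j,t-1}\}_{j\in\mathcal N_k},\,\{x_{j,t}\}_{j\in\mathcal N_k}\big), \tag{3}
$$

where each $F_{k,t}$ is real-valued, measurable, and nondecreasing in each $\beta_{j,t-1}$. It is *time-invariant* if $F_{k,t}$ does not depend on $t$. □

The functions $F_{k,t}$ may be tailored to the graph and to all the likelihoods. Their dependence on the fresh data is arbitrary. Some restriction on their dependence on the beliefs is needed, since otherwise an agent could store its history in the digits of its belief.

***Geometric Pooling.*** Let $A=[a_{jk}]$ be a primitive left-stochastic matrix supported on the graph, with Perron vector $v$, and let $\gamma_j>0$. The recursion

$$
\beta_{k,t}=\sum_{j\in\mathcal N_k}a_{jk}\,(\beta_{j,t-1}+\gamma_j\lambda_{j,t}) \tag{4}
$$

is traditional SL for $\gamma_j=1$, and NB$^2$ with its optimal weights for $\gamma_j=1/v_j$. □

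Definition 1 also covers arithmetic averaging, power means, medians, and any clipping or quantization of the data. For Theorem 3 only, we need two further properties.

**Definition 2 (Stable strategy).** A time-invariant strategy is stable if, from every initial vector:

i) it is consistent, i.e., each $\beta_{k,t}$ tends in probability to $+\infty$ under $\theta_1$ and to $-\infty$ under $\theta_0$;

ii) there exist $c<\infty$ and $\rho\in(0,1)$ such that, almost surely, whenever $t\ge1$ and $\min_k\beta_{k,t}\le0\le\max_k\beta_{k,t}$,

$$
\max_k|\beta_{k,t}|\le c\,Y_t,\qquad Y_t\triangleq\sum_{\tau=1}^t\rho^{t-\tau}(1+\|\lambda_\tau\|). \tag{5}
$$

□

Condition ii) says that only extreme recent data can make one agent very confident while another dissents. Recursion (4) is stable, because $[A^t]_{jk}$ converges geometrically to $v_j$.

### C. Error Probabilities

The error probability of agent $k$ is

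$$
p_{k,t}=\pi_0\,\mathbb P_0[\beta_{k,t}\ge0]+\pi_1\,\mathbb P_1[\beta_{k,t}\le0]. \tag{6}
$$

Ties count as errors, as in [9]. Breaking them with a fair coin changes $p_{k,t}$ by a factor of at most 2. Let $p_t^\star$ be the minimum error probability based on all data up to time $t$. We study the *decentralization gap*

$$
G_t\triangleq\max_k\frac{p_{k,t}}{p^\star_t}\ge1. \tag{7}
$$

With unlimited memory, the agents can relay all data and attain error $p^\star_{t-K}$. By Lemma 1 in Appendix A, the gap is then bounded for every model. An unbounded gap must therefore come from the constraints in Definition 1.

## III. A Threshold for the Decentralization Gap

Define the tail rates of misleading evidence,

$$
\kappa_j^+\triangleq\liminf_{y\to\infty}\frac{-\log\mathbb P_0[\lambda_j\ge y]}{y},\qquad
\kappa_j^-\triangleq\liminf_{y\to\infty}\frac{-\log\mathbb P_1[\lambda_j\le -y]}{y}. \tag{8}
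$$

Markov's inequality gives $\kappa_j^\pm\in[1,\infty]$. The next condition is used only in the impossibility results.

**Assumption 3 (Regular tails).** The limits inferior in (8) are limits, possibly equal to $+\infty$. □

With the convention $1/\infty=0$, let

$$
r_j^+\triangleq\frac{s}{\kappa_j^+},\qquad r_j^-\triangleq\frac{1-s}{\kappa_j^-}, \tag{9}
$$

and define

$$
\Gamma^\pm\triangleq\min\Big\{\sum_{k=1}^Ku_k:\ u\ge0,\ \sum_{k\in\mathcal O_j}u_k\ge r_j^\pm\ \ \forall j\Big\},\qquad
\Gamma\triangleq\max\{\Gamma^+,\Gamma^-\}. \tag{10}
$$

With every $r_j^\pm$ replaced by 1, the program in (10) defines the fractional domination number $\gamma_f$ of the graph [18]. For the Gaussian problem of [9], all tail rates are infinite and $\Gamma=0$.

### A. Below the Threshold

Suppose $\Gamma<1$. Adding $(1-\Gamma^\pm)/K$ to each entry of a minimizer in (10) gives probability vectors $v^+,v^-$ with positive entries such that

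$$
V_j^\pm\triangleq\sum_{k\in\mathcal O_j}v_k^\pm>r_j^\pm\qquad\forall j. \tag{11}
$$

Let $v_{\min}$ be the smallest entry of these two vectors, and introduce the increasing functions

$$
g_k(b)\triangleq\begin{cases}v_k^+\,b,&b\le0,\\ v_k^-\,b,&b\ge0.\end{cases} \tag{12}
$$

Choose weights $f_{jk}$, positive for $j\in\mathcal N_k\setminus\{k\}$ and zero otherwise, such that $\sum_jf_{jk}=\sum_jf_{kj}<v_{\min}$ for every $k$. Such weights exist because every edge lies on a directed cycle: add up one cycle per edge and rescale. With $(y)_\pm=\max\{\pm y,0\}$, consider the strategy

$$
g_k(\beta_{k,t})=g_k(\beta_{k,t-1})+\sum_{j\in\mathcal N_k}f_{jk}(\beta_{j,t-1}-\beta_{k,t-1})
+\sum_{j\in\mathcal N_k}\Big(\frac{v_k^+}{V_j^+}(\lambda_{j,t})_+-\frac{v_k^-}{V_j^-}(\lambda_{j,t})_-\Big). \tag{13}
$$

The weights are computed offline. Each agent transmits two numbers per round, its previous log belief ratio and its fresh log likelihood ratio.

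**Theorem 1 (Bounded gap).** *Let Assumptions 1 and 2 hold, and let $\Gamma<1$. For any positive probability vectors satisfying (11), strategy (13) is monotone, memoryless, time-invariant, and stable. From every initial vector, it achieves $\sup_tG_t<\infty$.*

*Proof:* See Appendix B. ∎

The strategy treats $g_k(\beta_{k,t})$ as the share of the total evidence held by agent $k$. When all log belief ratios equal $-B<0$, agent $k$ can absorb $v_k^+B$ units of contrary evidence before changing its decision. Fresh evidence is divided among the audience in proportion to these capacities. Condition (11) ensures that exceeding them is sufficiently improbable.

### B. Above the Threshold

Let $\bar\kappa$ be the largest finite number among the rates $\kappa_j^\pm$. It exists whenever $\Gamma>0$.

**Theorem 2 (Polynomial gap).** *Let Assumptions 1–3 hold, and let $\Gamma>1$.*

*a) Every monotone memoryless strategy satisfies*

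$$
\limsup_{t\to\infty}\frac{\log G_t}{\log t}\ \ge\ \frac{s(1-s)}{4\bar\kappa}\Big(1-\frac1\Gamma\Big)>0. \tag{14}
$$

*b) Run (4) with $\beta_0=0$ and $\gamma_j=1/v_j$, after clipping $\lambda_{j,t}$ to $[-b_t,b_t]$, where $b_t=\frac{4\log(t+1)}{s(1-s)}$. For this time-varying strategy, the limit superior in (14) is finite.*

*Proof:* See Appendix C. ∎

The strategy in part b) depends on the time index. Stable time-invariant strategies do much worse.

**Theorem 3 (Loss of the error exponent).** *Let Assumptions 1–3 hold, and let $\Gamma>1$. Every monotone memoryless strategy that is time-invariant and stable satisfies*

$$
\liminf_{t\to\infty}\frac1t\log G_t>0. \tag{15}
$$

*Proof:* See Appendix D. ∎

In particular, when $\Gamma>1$, no choice of $A$, of the weights $\gamma_j$, or of the initial beliefs lets (4) attain the centralized exponent at all agents. The exponent optimality recalled in [9, Sec. V] therefore requires a tail condition beyond finite Kullback–Leibler divergences. The Gaussian theorem of [9] is unaffected.

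Both impossibility results concern the worst agent. Their proofs remain valid if every agent sees the previous beliefs of the *entire* network. The rate in (15) depends on the strategy. A large constant clipping level makes it small (see the end of Appendix C), but no stable strategy makes it zero.

### C. Interpretation

Linear programming duality gives

$$
\Gamma^+=\max\Big\{\sum_jy_j:\ y\ge0,\ \sum_{j\in\mathcal N_k}\kappa_j^+y_j\le s\ \ \forall k\Big\}, \tag{16}
$$

where agents with $\kappa_j^+=\infty$ have $y_j=0$ and are omitted from the sums. Indeed, the dual of (10) maximizes $\sum_jr_j^+\zeta_j$ subject to $\zeta\ge0$ and $\sum_{j\in\mathcal N_k}\zeta_j\le1$, and we have set $y_j=r_j^+\zeta_j$.

This form suggests the mechanism behind the proofs. Suppose the total evidence is $-B$, and every agent favors $\theta_0$. To keep its error near $p_t^\star$, an agent may switch only on local events of $\mathbb P_0$-probability below roughly $e^{-sB}$. Now let a *burst* $\lambda_{j,t}\approx y_jB$ arrive, with $y$ optimal in (16). No neighborhood sees anything rare enough to switch. Yet the total evidence has become $(\Gamma^+-1)B$.

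If $\Gamma^+>1$, the evidence now favors $\theta_1$ while all beliefs favor $\theta_0$. By monotonicity, the network's future beliefs in $\theta_1$ cannot exceed those of a network restarted from uniform beliefs. The surplus evidence is thus permanently lost. Bursts are rare, but the trajectories that lead to errors revisit any fixed range of evidence about $\sqrt t$ times, which gives them many chances to occur.

## IV. Examples

When all agents have the same likelihoods, (10) separates into a graph factor and a statistical factor:

$$
\Gamma=\gamma_f\cdot r,\qquad r=\max\Big\{\frac s{\kappa^+},\frac{1-s}{\kappa^-}\Big\}. \tag{17}
$$

Summing the constraints shows that $\gamma_f\ge K/\max_k|\mathcal N_k|$. Hence, if a tail rate is finite, all sufficiently large networks of bounded degree lie above the threshold.

If all neighborhoods and audiences have size $d$, then $\gamma_f=K/d$. Below the threshold we can take $v_k^\pm=1/K$ and $f_{jk}=1/(Kd)$, and (13) reduces to NB$^2$ with uniform weights. On these graphs, for identical agents with regular tails and $\Gamma\ne1$, geometric pooling has a bounded gap whenever any monotone memoryless strategy does.

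**Example 1 (Energy detection).** Let $x_{k,t}$ be exponential with mean 1 under $\theta_0$ and mean $\nu>1$ under $\theta_1$. Then $\lambda=(1-1/\nu)x-\log\nu$, so $\kappa^+=\nu/(\nu-1)$ and $\kappa^-=\infty$. Minimizing $\Lambda_k(u)=-u\log\nu-\log(1-u/\kappa^+)$ gives $s=\kappa^+-1/\log\nu$, and

$$
r=1-\frac{\nu-1}{\nu\log\nu}. \tag{18}
$$

For $\nu=2$ we have $r\approx0.2787$, and the threshold is $\gamma_f\approx3.59$.

- An undirected ring has $\gamma_f=K/3$. A monotone memoryless strategy with bounded gap exists for 10 agents and does not exist for 11.
- Two cliques joined by one edge have $\gamma_f\le2$, so they lie below the threshold at every size. Every undirected 3-regular graph with $K\ge16$ lies above it, however good an expander it is.
- If $h$ exchanges are allowed per observation, the theorems apply to the resulting update with $h$-hop neighborhoods. A bounded gap on a ring then requires $2h+1\ge rK$. □

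**Corollary 1 (Graphs that work for every model).** *Fix a strongly connected graph. Every model satisfying Assumption 1 admits a monotone memoryless strategy with bounded gap if and only if $\mathcal N_k=\{1,\ldots,K\}$ for some $k$.*

*Proof:* If such a $k$ exists, placing weight $\max\{s,1-s\}$ on it is feasible in (10). Thus $\Gamma<1$, and Theorem 1 applies. Otherwise $\gamma_f\ge K/(K-1)$. The value in (18) tends to 1 as $\nu\to\infty$, so $\Gamma>1$ for large $\nu$, and Theorem 2 applies. ∎

## V. Conclusion

For binary problems with independent observations and regular tails, we determined when monotone memoryless social learning can stay within a constant factor of the centralized error, except when $\Gamma=1$. Below the threshold, a simple strategy that conserves evidence succeeds. Above it, the gap is unbounded for the whole class, and stable time-invariant strategies lose the error exponent.

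Open problems include the boundary case, the best power of $t$ in Theorem 2, whether stability can be removed from Theorem 3, and the extension to more than two hypotheses.

## Appendix A: Auxiliary Results

The letter $c$ denotes positive finite constants that may change from line to line and do not depend on time. Exchanging the hypotheses replaces $(\beta,\lambda,s,\Gamma^+)$ by $(-\beta,-\lambda,1-s,\Gamma^-)$ and preserves Definitions 1 and 2. When $\Gamma>1$, we therefore assume $\Gamma=\Gamma^+$.

Let $\mathbb Q$ be the law under which the observations are independent and $x_{j,t}$ has likelihood $\ell_j(\cdot|\theta_0)e^{s\lambda_j-\Lambda_j(s)}$. For an event $E$ determined by the first $t$ rounds,

$$
e^{Ct}\,\mathbb P_0[E]=\mathbb E_{\mathbb Q}[e^{-sS_t};E],\qquad e^{Ct}\,\mathbb P_1[E]=\mathbb E_{\mathbb Q}[e^{(1-s)S_t};E]. \tag{19}
$$

In particular, the three laws have the same null sets over any finite horizon. Since $s$ is an interior minimizer, $S_t$ is a random walk with zero mean and positive variance under $\mathbb Q$, and $\mathbb E_{\mathbb Q}e^{\epsilon\|\lambda\|}<\infty$ for some $\epsilon>0$.

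**Lemma 1 (Local estimates).** *There exist $w\ge1$ and $c_1,c_2>0$ such that*

$$
\mathbb Q[a\le S_t\le a+w]\le c_2/\sqrt t\qquad\text{for all }a\text{ and }t\ge1, \tag{20}
$$

$$
\mathbb Q[a\le S_t\le a+w]\ge c_1/\sqrt t\qquad\text{for }|a|\le\sqrt t\text{ and }t\ge w^2. \tag{21}
$$

*Moreover, $\sqrt t\,e^{Ct}p_t^\star$ is bounded away from zero and infinity.*

*Proof:* By the Berry–Esseen theorem [19], the probability of any interval differs from its normal approximation by at most $c/\sqrt t$. This gives (20). In the range of (21), the normal approximation is at least $c'w/\sqrt t$, with $c'>0$ independent of $w$. A large $w$ gives (21). Finally, by (19),

$$
e^{Ct}p_t^\star=\mathbb E_{\mathbb Q}\min\{\pi_0e^{-sS_t},\pi_1e^{(1-s)S_t}\}.
$$

Use (21) with $a=0$ for the lower bound, and sum (20) over consecutive intervals for the upper bound. ∎

**Lemma 2 (Repeated attempts).** *Let $J$ be an interval of length $w$, and let $\mathcal I\subseteq\{n+1,\ldots,2n\}$ have at least $n/2$ elements. Let $E_u$, $u\in\mathcal I$, be events such that either*

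*i) $E_u\subseteq\{S_{u-1}\in J,\ x_u\in\mathcal B\}$ for all $u$, where $\delta\triangleq\mathbb Q[x_1\in\mathcal B]\ge n^{-1/2}$; or*

*ii) $E_u\subseteq\{S_u\in J\}$ for all $u$, in which case $\delta\triangleq1$.*

*If $\mathbb Q[E_u]\ge c_0\delta/\sqrt n$ for all $u\in\mathcal I$, then $\mathbb Q[\bigcup_uE_u]$ is at least a positive constant depending only on $c_0$ and the model.*

*Proof:* Let $N$ count the events that occur, so that $\mathbb E_{\mathbb Q}N\ge c_0\delta\sqrt n/2$. Independence and (20) give $\mathbb Q[E_u]\le c\delta/\sqrt n$ and, for $u<u'$,

$$
\mathbb Q[E_u\cap E_{u'}]\le \frac{c\,\delta^2}{\sqrt{n(u'-u)}}.
$$

Hence $\mathbb E_{\mathbb Q}N^2\le c(\delta\sqrt n+\delta^2n)\le c\delta^2n$. Now apply $\mathbb Q[N>0]\ge(\mathbb E_{\mathbb Q}N)^2/\mathbb E_{\mathbb Q}N^2$. ∎

**Lemma 3 (Hidden bursts).** *Let Assumption 3 hold and $\Gamma=\Gamma^+>1$. There are sets $\mathcal B(B)$ of single-round observations with the following properties as $B\to\infty$.*

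*i) On $\mathcal B(B)$, we have $\sum_j\lambda_j\ge\Gamma B-o(B)$.*

*ii) For large $B$, we have $\mathbb Q[x_1\in\mathcal B(B)]\ge e^{-\bar\kappa\Gamma B}$.*

*iii) Let $E$ be an event determined by the first $t-1$ rounds, on which $S_{t-1}\le-a$. For every strategy (3) and every $k$,*

$$
\mathbb Q\big[E,\ \beta_{k,t}\ge0\ \big|\ x_t\in\mathcal B(B)\big]\le e^{s(B-a)+o(B)}\,e^{Ct}\,\mathbb P_0[\beta_{k,t}\ge0]. \tag{22}
$$

*The $o(B)$ terms depend only on the model and the graph.*

*Proof:* Take $y$ optimal in (16). If $y_j>0$, then $1\le\kappa_j^+<\infty$, and Assumption 3 gives, for fixed $\epsilon>0$,

$$
\mathbb P_0[y_jB\le\lambda_j<(1+\epsilon)y_jB]=e^{-\kappa_j^+y_jB+o(B)}.
$$

This range is covered by $O(B)$ unit intervals contained in $[y_jB,\infty)$. One of them therefore has probability at least $e^{-\kappa_j^+y_jB-o(B)}$. Let $\mathcal B_j$ be the set of observations for which $\lambda_j$ lies in that interval. If $y_j=0$, use any fixed unit interval of positive probability. Put $\mathcal B(B)=\prod_j\mathcal B_j$.

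Property i) is immediate. Since $\mathbb P_0[x_1\in\mathcal B(B)]\ge e^{-\bar\kappa\Gamma B-o(B)}$, property i) and (19) give $\mathbb Q[x_1\in\mathcal B(B)]\ge e^{(s-\bar\kappa)\Gamma B-o(B)}$. This proves ii).

For iii), let $D$ be an event depending only on $\{x_{j,t}\}_{j\in\mathcal N_k}$. On $\mathcal B(B)$, the density of $\mathbb Q$ with respect to $\mathbb P_0$ varies by a factor of at most $e^K$. By independence across the agents and the constraint in (16),

$$
\mathbb Q[D\,|\,x_t\in\mathcal B(B)]\le e^K\,\mathbb P_0[D\,|\,x_t\in\mathcal B(B)]\le\frac{e^K\,\mathbb P_0[D]}{\prod_{j\in\mathcal N_k}\mathbb P_0[x_{j,t}\in\mathcal B_j]}\le e^{sB+o(B)}\,\mathbb P_0[D].
$$

Given the past, $\{\beta_{k,t}\ge0\}$ is such an event. Let $q$ be its conditional $\mathbb P_0$-probability given the past. The left side of (22) is then at most $e^{sB+o(B)}\mathbb E_{\mathbb Q}[q;E]$, and by (19),

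$$
\mathbb E_{\mathbb Q}[q;E]\le e^{-sa}\,\mathbb E_{\mathbb Q}[e^{-sS_{t-1}}q]=e^{-sa}e^{C(t-1)}\,\mathbb P_0[\beta_{k,t}\ge0].
$$

This proves (22). ∎

## Appendix B: Proof of Theorem 1

**Step 1: Contraction.** Put $z_{k,t}=g_k(\beta_{k,t})$ and write (13) as

$$
z_t=\Phi(z_{t-1})+\iota_t,
$$

where $\iota_t$ collects the last sum in (13). The entries of $\iota_t$ add up to $\sum_j\lambda_{j,t}$, and $\|\iota_t\|_1\le\|\lambda_t\|$.

For two vectors $z,z'$, write $g_j^{-1}(z_j)-g_j^{-1}(z_j')=d_j(z_j-z_j')$ with $d_j\in[1,1/v_{\min}]$. Then $\Phi(z)-\Phi(z')=P(z-z')$, where

$$
P_{kj}=f_{jk}d_j\quad(j\ne k),\qquad P_{kk}=1-d_k\sum_jf_{jk}.
$$

The matrix $P$ is nonnegative, so the strategy is monotone. Its columns sum to one, since $\sum_jf_{jk}=\sum_jf_{kj}$. Its diagonal entries, and its entries on the edges, are bounded below uniformly in $z,z'$.

By Assumption 2, every product of $K$ such matrices has all entries at least some $\omega>0$. Such a product shrinks the $\ell^1$ norm of a zero-sum vector by the factor $1-K\omega$. Hence there is $\rho\in(0,1)$ such that

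$$
\|P_n\cdots P_1z\|_1\le c\rho^n\|z\|_1\qquad\text{whenever }\textstyle\sum_kz_k=0. \tag{23}
$$

**Step 2: Stability.** Let $g(b)=[g_k(b)]_k$. This vector is a fixed point of $\Phi$, its entries sum to $b$, and $\|g(b)-g(b')\|_1=|b-b'|$. Set $\xi=\sum_kz_{k,0}$, so that $\sum_kz_{k,t}=\xi+S_t$. The zero-sum vector $e_t=z_t-g(\xi+S_t)$ satisfies

$$
e_t=P_te_{t-1}+\big[\iota_t+g(\xi+S_{t-1})-g(\xi+S_t)\big].
$$

The bracket has zero sum and norm at most $2\|\lambda_t\|$. By (23),

$$
\|e_t\|_1\le cY_t,\qquad t\ge1, \tag{24}
$$

with $Y_t$ as in (5). Thus $|\beta_{k,t}-\xi-S_t|\le cY_t$ for every $k$, which implies (5). Under either hypothesis, $Y_t$ has bounded mean, and $S_t$ diverges with the correct sign by the law of large numbers. Consistency follows.

**Step 3: A necessary condition for an error.** Fix an integer $n$, to be chosen below, and let $t>2n$. Let $\hat z_\tau$ be the run that starts from $g(\xi+S_{t-n})$ at time $t-n$ and uses the same data. By (23) and (24),

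$$
\|z_t-\hat z_t\|_1\le c\rho^nY_{t-n}. \tag{25}
$$

For $t-n\le\tau\le t$, define the nondecreasing sequence

$$
Z_\tau=\xi+S_{t-n}+\sum_{u=t-n+1}^{\tau}\sum_{j=1}^K\frac{(\lambda_{j,u})_+}{V_j^+}.
$$

Suppose $Z_t<0$. We claim that $\hat z_\tau\le g(Z_\tau)=Z_\tau v^+$. This holds at time $t-n$, and monotonicity gives the induction step

$$
\hat z_\tau\le\Phi(g(Z_{\tau-1}))+\iota_\tau\le Z_{\tau-1}v^++(Z_\tau-Z_{\tau-1})v^+.
$$

Together with (25), this shows that $\beta_{k,t}\ge0$ implies $Z_t+c_3\rho^nY_{t-n}\ge0$, where $c_3$ does not depend on $n$. The same implication is trivial if $Z_t\ge0$. Therefore

$$
\beta_{k,t}\ge0\ \Longrightarrow\ S_{t-n}\ge-R, \tag{26}
$$

where

$$
R=|\xi|+c_3\sum_{\tau=1}^{t-n}\rho^{t-\tau}(1+\|\lambda_\tau\|)+\sum_{\tau=t-n+1}^t\sum_{j=1}^K\frac{(\lambda_{j,\tau})_+}{V_j^+}.
$$

**Step 4: Its probability.** Let $\mathbb E'$ denote expectation when the first $t-n$ rounds follow $\mathbb Q$ and the last $n$ follow $\mathbb P_0$. Split $R=R'+R''$, where $R'$ collects the terms with $\tau\le t/2$. The two parts are independent.

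Choose $n$ so large that $\mathbb E_{\mathbb Q}\exp\{2c_3\rho^n(1+\|\lambda\|)\}<\infty$. For $i\ge n$, Jensen's inequality gives

$$
\log\mathbb E_{\mathbb Q}\exp\{2c_3\rho^i(1+\|\lambda\|)\}\le c\rho^{i-n}.
$$

Moreover, (11) says that $s/V_j^+<\kappa_j^+$, so $\mathbb E_0\exp\{s(\lambda_j)_+/V_j^+\}<\infty$. It follows that $\mathbb E'e^{2R'}$ and $\mathbb E'e^{sR''}$ are bounded in $t$. Also, $\mathbb E'[(R')^2]\le c\rho^t$ by Minkowski's inequality.

By (19) and (26),

$$
e^{C(t-n)}\,\mathbb P_0[\beta_{k,t}\ge0]\le\mathbb E'\big[e^{-sS_{t-n}};\,S_{t-n}\ge-R''-1\big]+\mathbb E'\big[e^{sR};\,R'>1\big].
$$

For the first term, condition on the rounds after $\lfloor t/2\rfloor$. This fixes $R''$ and makes $S_{t-n}$ a translate of $S_{\lfloor t/2\rfloor}$. Summing (20) over consecutive intervals bounds the term by $c\,\mathbb E'[e^{sR''}]/\sqrt t$. The second term is at most $\mathbb E'[e^{sR''}]\,\mathbb E'[R'e^{R'}]\le c\rho^{t/2}$, by the Cauchy–Schwarz inequality.

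Thus $\mathbb P_0[\beta_{k,t}\ge0]\le ce^{-Ct}/\sqrt t$. Strategy (13) keeps its form when the hypotheses are exchanged, so the same bound holds for $\mathbb P_1[\beta_{k,t}\le0]$. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 2

### A. Lower Bound

Suppose that $G_t\le t^\alpha$ for all large $t$, where $\alpha>0$. It suffices to show that every $\alpha'>\alpha$ is at least the right side of (14). Let $n$ be large and $T=3n$. By Lemma 1, for all $k$ and $n\le t\le T$,

$$
e^{Ct}\,\mathbb P_0[\beta_{k,t}\ge0]+e^{Ct}\,\mathbb P_1[\beta_{k,t}\le0]\le c\,n^{\alpha-1/2}. \tag{27}
$$

Set

$$
h=\alpha'\log n,\qquad B=\frac{\log n}{2\bar\kappa\Gamma},\qquad a_1=\frac h{1-s},\qquad a_2=B+\frac hs.
$$

Let $\delta=\mathbb Q[x_1\in\mathcal B(B)]$. By Lemma 3, $\delta\ge n^{-1/2}$.

**Step 1: Two kinds of unanimity.** For $n<u\le2n$, define

$$
U_u=\{a_1\le S_u\le a_1+w,\ \ \beta_u\ge0\},
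$$

$$
W_u=\{-a_2-w\le S_{u-1}\le-a_2,\ \ x_u\in\mathcal B(B),\ \ \beta_u\le0\}.
$$

By (19) and (27), for every $k$,

$$
\mathbb Q[S_u\ge a_1,\ \beta_{k,u}\le0]\le c\,e^{-(1-s)a_1}n^{\alpha-1/2}=o(n^{-1/2}).
$$

By (22) and (27), for every $k$,

$$
\mathbb Q[S_{u-1}\le-a_2,\ \beta_{k,u}\ge0\,|\,x_u\in\mathcal B(B)]\le n^{\alpha-\alpha'-1/2+o(1)}=o(n^{-1/2}).
$$

Using (21) and a union bound over $k$, we obtain $\mathbb Q[U_u]\ge c/\sqrt n$ and $\mathbb Q[W_u]\ge c\delta/\sqrt n$, uniformly in $u$. Lemma 2 then shows that, for every $\mathcal I\subseteq\{n+1,\ldots,2n\}$ with at least $n/2$ elements,

$$
\mathbb Q\Big[\bigcup_{u\in\mathcal I}U_u\Big]\ge c,\qquad\mathbb Q\Big[\bigcup_{u\in\mathcal I}W_u\Big]\ge c. \tag{28}
$$

On $W_u$, Lemma 3 gives

$$
S_u\ge a_3,\qquad\text{where }a_3=(\Gamma-1)B-h/s-o(\log n). \tag{29}
$$

**Step 2: Restarting the network.** Restart the strategy at time $u$ from the zero vector, keeping the same functions and data at later times. Let $D_u$ be the event that agent 1 has a nonnegative log belief ratio at time $T$ in this run. The event is independent of the first $u$ rounds. By monotonicity,

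$$
U_u\cap D_u\subseteq\{\beta_{1,T}\ge0\},\qquad W_u\cap D_u^c\subseteq\{\beta_{1,T}\le0\}. \tag{30}
$$

Let $a_0=h/s+h/(1-s)$ and $X_u=a_0+S_T-S_u$. Define

$$
H_u^0=\mathbb E_{\mathbb Q}[e^{-sX_u};D_u],\qquad H_u^1=\mathbb E_{\mathbb Q}[e^{(1-s)X_u};D_u^c].
$$

By (21),

$$
H_u^0+H_u^1\ge e^{-w}\,\mathbb Q[0\le X_u\le w]\ge c/\sqrt n.
$$

Hence there are $i\in\{0,1\}$ and a set $\mathcal I$ of at least $n/2$ times such that $H_u^i\ge c/\sqrt n$ for all $u\in\mathcal I$.

**Step 3: Conclusion.** Suppose $i=0$. Let $\sigma$ be the first $u\in\mathcal I$ at which $U_u$ occurs. The events $\{\sigma=u\}$ are disjoint, and each is determined by the first $u$ rounds. By (19), (28), and (30),

$$
e^{CT}\,\mathbb P_0[\beta_{1,T}\ge0]\ge\sum_{u\in\mathcal I}\mathbb Q[\sigma=u]\,e^{s(a_0-a_1-w)}H_u^0\ge c\,n^{\alpha'-1/2}.
$$

This contradicts (27) for large $n$, so $i=1$. The same argument with $W_u$ in place of $U_u$ gives

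$$
e^{CT}\,\mathbb P_1[\beta_{1,T}\le0]\ge c\,e^{(1-s)(a_3-a_0)}\,n^{-1/2}.
$$

Comparing with (27), we find $a_3\le a_0+h/(1-s)$ for large $n$. By (29),

$$
(\Gamma-1)B\le\frac{2h}{s(1-s)}+o(\log n).
$$

Dividing by $\log n$ and letting $n\to\infty$ yields $\alpha'\ge s(1-s)(1-1/\Gamma)/(4\bar\kappa)$. ∎

### B. Upper Bound

Let $\tilde\lambda_{j,\tau}$ denote the clipped variables, and let $h_j(m)=[A^m]_{jk}/v_j$. Unfolding (4) gives

$$
\beta_{k,t}=\sum_{\tau=1}^t\sum_{j=1}^Kh_j(t-\tau+1)\,\tilde\lambda_{j,\tau}.
$$

By primitivity, $|h_j(m)-1|\le c\rho^m$ for some $\rho<1$. Choose $m_0$ such that $s\,h_j(m)\in[s/2,(1+s)/2]$ for all $j$ and $m>m_0$. The function $\Lambda_j$ is Lipschitz on this interval, and $\tilde\lambda_{j,\tau}\le\max\{\lambda_{j,\tau},-b_\tau\}$. Therefore, for $m>m_0$,

$$
\mathbb E_0e^{sh_j(m)\tilde\lambda_{j,\tau}}\le e^{\Lambda_j(sh_j(m))}+e^{-sb_\tau/2}\le e^{\Lambda_j(s)}\big(1+c\rho^m+ce^{-sb_\tau/2}\big). \tag{31}
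$$

Both correction terms are summable. For each of the at most $Km_0$ remaining terms, the expectation is at most $e^{b_t/v_j}$, a power of $t+1$. By independence,

$$
\mathbb P_0[\beta_{k,t}\ge0]\le\mathbb E_0e^{s\beta_{k,t}}\le c\,(t+1)^{c}e^{-Ct}.
$$

The error under $\theta_1$ is bounded in the same way, and Lemma 1 gives the claim. ∎

With a constant clipping level $b$, inequality (31) and its counterpart under $\theta_1$ give $\limsup_t t^{-1}\log G_t\le c\,e^{-\min\{s,1-s\}b/2}$, with $c$ independent of $b$. This justifies the last remark of Sec. III-B.

## Appendix D: Proof of Theorem 3

By consistency and the equivalence of the laws over finite horizons, $\mathbb P_0[\beta_m\ge0]$ and $\mathbb P_1[\beta_m\le0]$ are positive for all large $m$. Fix such an $m$. Monotonicity and time invariance give $p_{k,t+m}\ge c\,p^0_{k,t}$, where $p^0_{k,t}$ refers to the run started from zero. We may therefore assume $\beta_0=0$.

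Suppose (15) fails. Then, along an infinite set $\mathcal T$ of times,

$$
\max_kp_{k,t}\le e^{-Ct+o(t)}. \tag{32}
$$

**Step 1: Unanimity against strong evidence is unlikely ever to occur.** We claim that, for every $a>0$,

$$
\mathbb Q[\exists t:\ \beta_t\ge0,\ S_t\le-a]\le e^{-sa}, \tag{33}
$$

$$
\mathbb Q[\exists t:\ \beta_t\le0,\ S_t\ge a]\le e^{-(1-s)a}. \tag{34}
$$

Let $\varphi_t=e^{Ct}\mathbb P_0[\beta_t\ge0]$, with $\varphi_0=1$. Monotonicity and time invariance give $\varphi_{t+t'}\ge\varphi_t\varphi_{t'}$, and $\varphi_t>0$ for all large $t$. If some $\varphi_m$ exceeded 1, then $\varphi_t$ would grow exponentially over all large $t$, contradicting (32). Hence $\varphi_t\le1$ for every $t$.

Let $\sigma$ be the first time at which the event in (33) occurs, and let $\psi_t=e^{Ct}\mathbb P_0[\sigma=t]$. Comparing with a run restarted from zero at time $\sigma$ gives

$$
\varphi_t\ge\sum_{u=1}^t\psi_u\,\varphi_{t-u},\qquad t\ge1.
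$$

For $0<\zeta<1$, the generating functions therefore satisfy $\varphi(\zeta)\ge1+\psi(\zeta)\varphi(\zeta)$, with $\varphi(\zeta)<\infty$. Thus $\psi(\zeta)\le1$, and letting $\zeta\uparrow1$ gives $\sum_t\psi_t\le1$. By (19), $\psi_t\ge e^{sa}\mathbb Q[\sigma=t]$, which proves (33). The proof of (34) is symmetric.

**Step 2: A data pattern that hides evidence.** We claim that, for every $M$, there is $n$ such that

$$
\mathbb Q[\beta_n\le0,\ S_n\ge M]>0. \tag{35}
$$

Fix $1<\eta<\eta'<\Gamma$. For a small $\epsilon>0$ and $n\in\mathcal T$, set $B=\epsilon n$ and

$$
E=\{-\eta'B\le S_{n-1}\le-\eta B\}.
$$

The rate function of the walk under $\mathbb Q$ is quadratic near zero. Cramér's theorem [20] thus gives $\mathbb Q[E]\ge e^{-c\epsilon^2n-o(n)}$, with $c$ independent of $\epsilon$. By (22) and (32), for every $k$,

$$
\mathbb Q[\beta_{k,n}\ge0\,|\,E,\ x_n\in\mathcal B(B)]\le\exp\{-s(\eta-1)\epsilon n+c\epsilon^2n+o(n)\}.
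$$

For a sufficiently small fixed $\epsilon$, this tends to zero along $\mathcal T$. Hence $E\cap\{x_n\in\mathcal B(B),\ \beta_n\le0\}$ has positive probability for large $n\in\mathcal T$. On this event, $S_n\ge(\Gamma-\eta')\epsilon n-o(n)$. This proves (35).

**Step 3: Infinitely many opportunities.** Let $J$ be any interval of length $w$. For each term of $Y_t$, condition on the corresponding round and apply (20) to the other $t-1$ rounds. This gives

$$
\mathbb E_{\mathbb Q}[Y_t;\,S_t\in J]\le c/\sqrt t,\qquad t\ge2.
$$

By Markov's inequality and (21), there is a constant $R$ such that, for every $a>0$, the events

$$
E_t=\{-a-w\le S_t\le-a,\ \ Y_t\le R\}
$$

satisfy $\mathbb Q[E_t]\ge c_1/(2\sqrt t)$ for all large $t$. Lemma 2 gives $\mathbb Q[\bigcup_{n<t\le2n}E_t]\ge q$ for all large $n$, where $q>0$ does not depend on $a$. Consequently, $E_t$ occurs infinitely often with probability at least $q$.

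Fix $a$ with $e^{-sa}\le q/2$. Outside the event in (33), each occurrence of $E_t$ has $\min_k\beta_{k,t}<0$. By (5), all entries of $\beta_t$ are then at most a constant $R'>0$. Call time $t$ *ready* if

$$
\max_k\beta_{k,t}\le R'\qquad\text{and}\qquad S_t\ge-a-w.
$$

We have shown that infinitely many times are ready with $\mathbb Q$-probability at least $q/2$.

**Step 4: Conclusion.** Apply consistency to the initial vector with all entries equal to $R'$. There are an integer $m$, a number $a'$, and a set of $m$-round data sequences of positive $\mathbb Q$-probability that bring this vector to a nonpositive one while decreasing the total evidence by at most $a'$.

Fix $M'>0$, and follow these sequences by the pattern in (35) with $M=M'+a+w+a'$. By monotonicity, if the combined pattern follows a ready time, then the event

$$
\mathcal A=\{\exists t:\ \beta_t\le0,\ S_t\ge M'\}
$$

occurs. Thus $\mathbb Q[\mathcal A\,|\,x_1,\ldots,x_t]$ is at least a fixed positive number at every ready time $t$. By Lévy's zero–one law [19], these conditional probabilities converge almost surely to the indicator of $\mathcal A$. Hence $\mathcal A$ occurs almost surely on the event that infinitely many times are ready, and $\mathbb Q[\mathcal A]\ge q/2$. Since $M'$ is arbitrary, this contradicts (34). ∎
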